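\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xs}{\mathcal{X}^{\star}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}[1]{\texttt{#1}-$\alpha$}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Price of Monotonicity for Forward-Backward Accelerated Algorithms under Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The monotone accelerated methods \alg{M-NAG} and \alg{M-FISTA} of Fu and Shi have two momentum parameters, $\alpha$ and $r$, and converge at the rate $O(1/k^{2\alpha})$ on strongly convex functions when $r>2\alpha$. Without the monotone safeguard, the parameters enter to first order only through their sum. We show that the safeguard separates them. Let $\alpha\ge1$ and $r>0$, and replace strong convexity by quadratic growth, allowing many minimizers. For every step size $s\le 1/L$, we prove the rate $O(1/k^{2\alpha+1})$ with a dimension-free constant, and the rate $o(1/k^{2\alpha+2})$ on each finite-dimensional problem. At the critical step size $s=1/L$, neither exponent can be increased, however large $r$ is. In particular, there is a smooth convex function of two variables on which the classical accelerated gradient method has error $o(k^{-6})$, while its monotone version has error $k^{-4-o(1)}$. Increasing $\alpha$ repairs this loss, and for $r>2$ it preserves the $O(1/k^2)$ guarantee on all convex problems.
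\end{abstract}

\section{Introduction}

Many problems in machine learning and image science take the form
\[
\min_{x\in\R^d}\ \Phi(x)=f(x)+g(x),
\]
where $f$ is convex with an $L$-Lipschitz gradient and $g$ is convex. The basic tool for solving them is the forward-backward step with step size $s$,
\[
P_s(y)=\mathop{\arg\min}_{x\in\R^d}\Big\{\frac1{2s}\|x-y+s\nabla f(y)\|^2+g(x)\Big\}.
\]
Iterating $P_s$ reduces the objective error at the rate $O(1/k)$. Adding momentum improves this to $O(1/k^2)$, as shown by Nesterov~\cite{nesterov83} for $g=0$ (\texttt{NAG}) and by Beck and Teboulle~\cite{bt-fista} in general (\texttt{FISTA}). Momentum can also make the objective increase. The monotone variants \texttt{M-NAG} and \texttt{M-FISTA}~\cite{bt-mfista} therefore test each new point and keep the old one when the new one is worse. They have the same $O(1/k^2)$ guarantee, so the safeguard appears to cost only a function evaluation.

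Fu and Shi~\cite{fs25} embedded these methods in a two-parameter family. With
\begin{equation}\label{eq:coef}
\beta_k=\frac{(k-1)^\alpha}{k^\alpha+rk^{\alpha-1}},\qquad
\gamma_k=\frac{(k-1)^\alpha+r(k-1)^{\alpha-1}}{k^\alpha+rk^{\alpha-1}},
\end{equation}
their method \alg{M-FISTA} starts from $x_0=y_0$ and iterates\footnote{The composite scheme is printed in~\cite{fs25} with $f$ in the test. We use $\Phi$, as in~\cite{bt-mfista} and as the analysis in~\cite{fs25} requires.}
\begin{equation}\label{eq:alg}
\left\{\begin{aligned}
z_k&=P_s(y_k),\\
x_{k+1}&=\begin{cases}z_k,&\text{if }\Phi(z_k)\le\Phi(x_k)\quad\text{(step $k$ is \emph{accepted})},\\ x_k,&\text{otherwise}\quad\text{(step $k$ is \emph{rejected})},\end{cases}\\
y_{k+1}&=x_{k+1}+\beta_{k+1}(x_{k+1}-x_k)+\gamma_{k+1}(z_k-x_{k+1}).
\end{aligned}\right.
\end{equation}
The case $g=0$ is \alg{M-NAG}. Accepting every step without a test gives \alg{FISTA} and \alg{NAG}, and $\alpha=1$ gives the classical methods with momentum $(k-1)/(k+r)$. For strongly convex $f$ and $r>2\alpha$, the same rate $O(1/k^{2\alpha})$ is proved in~\cite{fs25} for all four methods, and hypotheses weaker than strong convexity are proposed there for future study. The shared rate leaves two questions open.
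\begin{tcolorbox}
\begin{itemize}
\item Can the power $\alpha$ achieve a rate that the classical method cannot achieve by increasing $r$?
\item Can the monotone safeguard change the exponent of convergence?
\end{itemize}
\end{tcolorbox}

\subsection{Motivation: the two coefficients of the monotone method}

The coefficients~\eqref{eq:coef} have the expansions
\[
\beta_k=1-\frac{\alpha+r}{k}+O(k^{-2}),\qquad \gamma_k=1-\frac{\alpha}{k}+O(k^{-2}).
\]
The non-monotone methods use only $\beta_k$. To first order, they are the classical methods with $r$ replaced by $\alpha+r-1$. The monotone methods damp the velocity by $\beta_k$ after an acceptance and by $\gamma_k$ after a rejection. If almost all steps were rejected, $r$ would disappear from the exponent.

It is not evident that this can happen along a slowly converging trajectory. A string of rejections behaves much like plain forward-backward iteration, which decreases the trial values geometrically. We show that it does happen when the iterates slide along the outside of a curved solution set. This situation is excluded by strong convexity but allowed by quadratic growth.

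\subsection{Overview of contributions}

Both questions have affirmative answers. Let $\alpha\ge1$, $r>0$ and $0<s\le1/L$.
\begin{itemize}
\item[(\textbf{I})] Under quadratic growth, \alg{M-FISTA} converges at the rate $O(1/k^{2\alpha+1})$ with a dimension-free constant, and its iterates have finite length (Theorem~\ref{thm:free}). The condition $r>2\alpha$ is not needed. With no growth condition, the rate $O(1/k^2)$ holds whenever $r>2$ (Theorem~\ref{thm:convex}).

\item[(\textbf{II})] On each finite-dimensional problem with quadratic growth, the rate improves to $o(1/k^{2\alpha+2})$ (Theorem~\ref{thm:fixed}). No regularity of the solution set is assumed.

\item[(\textbf{III})] At $s=1/L$, both exponents are optimal for every $\alpha$ and $r$, already for smooth functions with condition number $51$ (Theorem~\ref{thm:lower}). The exponent $2\alpha+2$ is attained in the plane, up to a factor $e^{-O(\sqrt{\log k})}$, and a factor of this form is unavoidable. The non-monotone method has error $o(1/k^{2\alpha+2r})$, so the safeguard can cost a power of $k$ whenever $r>1$ (Corollary~\ref{cor:sep}).
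\end{itemize}

\subsection{Related works and organization}

For strongly convex $f$ and $\alpha=1$, linear convergence of the non-monotone methods was proved by Li, Shi and Yuan~\cite{lsy} for $s<1/L$, and by Bao, Chen and Li~\cite{bcl} for $s\le1/L$. Fu and Shi~\cite{fs24} treated the monotone methods for $s<1/L$. Wang and Peypouquet~\cite{wp} improved their constants and reached $s=1/L$ with an additional correction term. Our examples show that linear convergence of \texttt{M-FISTA} does not extend to quadratic growth with a general solution set.

Under quadratic growth, the closest results concern non-monotone methods with momentum $1-p/k+o(1/k)$. Aujol, Dossal, Labarri\`ere and Rondepierre~\cite{adlr} obtained the rate $O(k^{-2p/3})$ and finite length at $s=1/L$ for sufficiently large $p$. Liu, Wang and Liu~\cite{lwl} obtained $o(k^{-2p})$ for $s<1/L$ under a local error bound. Our Lyapunov function adapts their weighted energy by letting the weights depend on the accepted steps. The effect of inertia near curved sets was illustrated by Bareilles and Iutzeler~\cite{bi} in the context of manifold identification. For the monotone scheme~\eqref{eq:alg} under quadratic growth alone, we know of no published exponent above the value $2$ supplied by the convex theory for $\alpha=1$~\cite{bt-mfista,bbw}.

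Section~\ref{sec:prelim} collects the basic inequalities. Section~\ref{sec:lyap} proves the dimension-free rates, Section~\ref{sec:fixed} the finite-dimensional rate, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:concl} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\alpha\ge1$, $r>0$ and $s\in(0,1/L]$. The function $f$ belongs to the class $\mathcal F_L^1(\R^d)$ of convex functions with $L$-Lipschitz gradient, and $g$ is proper, closed and convex. We assume that $\Xs=\arg\min\Phi$ is nonempty and that $g(x_0)<\infty$. We write $\Phi^\star=\min\Phi$ and
\[
F=s(\Phi-\Phi^\star),\qquad \delta(x)=\dist(x,\Xs),\qquad v_k=y_k-x_k,\qquad G_k=y_k-z_k.
\]

\begin{defn}[Quadratic growth]
The objective has \emph{quadratic growth} with modulus $\mu>0$ if
\begin{equation}\label{eq:qg}
\Phi(x)-\Phi^\star\ge\frac\mu2\,\delta(x)^2\qquad\text{whenever }\Phi(x)\le\Phi(x_0).
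\end{equation}
We then set $q=\mu s$ and $\eta=q/4$, so that $F\ge\frac q2\delta^2$ on this sublevel set.
\end{defn}

The usual fundamental inequality has no slack at $s=1/L$. We use a version that retains a subgradient term, in the spirit of the refined descent lemmas in~\cite{tv}.

\begin{lemma}\label{lem:fund}
If $z=P_s(y)$, there is $\xi\in\partial F(z)$ such that
\begin{equation}\label{eq:fund}
F(z)+\tfrac12\|\xi\|^2+\tfrac12\|z-x\|^2\le F(x)+\tfrac12\|y-x\|^2,\qquad\forall x\in\R^d.
\end{equation}
\end{lemma}

\begin{proof}
The function $\psi=\frac12\|\cdot\|^2-sf$ is convex with a $1$-Lipschitz gradient. Optimality of $z$ gives $\nabla\psi(y)-z\in s\,\partial g(z)$, so $\xi=\nabla\psi(y)-\nabla\psi(z)\in\partial F(z)$. By~\cite[Theorem~2.1.5]{nesterov18}, $\psi(z)-\psi(y)-\ip{\nabla\psi(y)}{z-y}\ge\frac12\|\xi\|^2$, that is,
\[
sf(z)\le sf(y)+s\ip{\nabla f(y)}{z-y}+\tfrac12\|z-y\|^2-\tfrac12\|\xi\|^2.
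\]
Add the convexity inequalities $sf(y)\le sf(x)+s\ip{\nabla f(y)}{y-x}$ and $sg(z)\le sg(x)+\ip{y-s\nabla f(y)-z}{z-x}$, and complete the square.
\end{proof}

Let $c_k=\beta_{k+1}$ if step $k$ is accepted and $c_k=\gamma_{k+1}$ otherwise. Step $0$ is always accepted, by~\eqref{eq:fund}. We have $c_k\in[0,1]$, and~\eqref{eq:alg} gives
\begin{equation}\label{eq:vel}
v_{k+1}=c_k(z_k-x_k)=c_k(v_k-G_k),\qquad F(x_{k+1})\le F(z_k).
\end{equation}
Together with~\eqref{eq:fund} at $x=x_k$, this yields by induction
\begin{equation}\label{eq:crude}
F(x_{k+1})+\tfrac12\|v_{k+1}\|^2\le F(z_k)+\tfrac12\|z_k-x_k\|^2\le F(x_k)+\tfrac12\|v_k\|^2\le F(x_0).
\end{equation}
In particular, \eqref{eq:qg} applies at every $x_k$ and $z_k$.

\begin{lemma}\label{lem:basic}
Under quadratic growth,
\begin{equation}\label{eq:key}
(1+\eta)F(z_k)+\tfrac12\|z_k-x\|^2\le F(x)+\tfrac12\|y_k-x\|^2,\qquad\forall x\in\R^d.
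\end{equation}
Moreover:
\begin{itemize}
\item[(i)] $\frac12\|G_k\|^2\le\ip{G_k}{y_k-x}$ whenever $F(x)\le F(z_k)$;
\item[(ii)] $F(z_k)\le\frac12\delta(y_k)^2$ and $\big(1-(1+q)^{-1/2}\big)\delta(y_k)\le\|G_k\|\le2\delta(y_k)$;
\item[(iii)] if step $k$ is rejected, then $(1+\eta)F(z_{k+1})\le F(y_{k+1})\le F(z_k)$.
\end{itemize}
\end{lemma}

\begin{proof}
Convexity and growth give $F(z_k)\le\|\xi\|\delta(z_k)\le\|\xi\|\sqrt{2F(z_k)/q}$. Hence $\frac12\|\xi\|^2\ge\eta F(z_k)$, which proves~\eqref{eq:key}. Expanding the squares gives (i).

Now let $x$ be the projection of $y_k$ onto $\Xs$. Then (i) gives $\|G_k\|\le2\delta(y_k)$, while~\eqref{eq:key} gives $F(z_k)\le\frac12\delta(y_k)^2$ and $(1+q)\delta(z_k)^2\le\delta(y_k)^2$. Since $\|G_k\|\ge\delta(y_k)-\delta(z_k)$, (ii) follows.

After a rejection, $y_{k+1}$ lies on the segment $[x_k,z_k]$, so $F(y_{k+1})\le F(z_k)$. Applying~\eqref{eq:key} at step $k+1$ with $x=y_{k+1}$ completes (iii).
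\end{proof}

\section{Lyapunov analysis for monotone accelerated algorithms}\label{sec:lyap}

\subsection{Construction of a path-dependent Lyapunov function}

\begin{itemize}
\item[(\textbf{I})] \textbf{Construction of the weights.} Let $\A$ be the set of accepted steps $k\ge1$. Define the accumulated damping by $\pi_1=1$ and $\pi_{k+1}=c_k\pi_k$. The product of the $\gamma_k$ telescopes, and $\beta_{k+1}=\gamma_{k+1}\,k/(k+r)$. Therefore
\begin{equation}\label{eq:pi}
\pi_k=\frac{1+r}{k^{\alpha-1}(k+r)}\prod_{j\in\A,\,j<k}\frac j{j+r}\ \asymp\ k^{-\alpha}\exp\Big(-r\sum_{j\in\A,\,j<k}\frac1j\Big),
\end{equation}
with implied constants depending only on $r$. Whatever the set $\A$, we have
\begin{equation}\label{eq:cbound}
e^{-(\alpha+r)/k}\le c_k\le1,\qquad (ek)^{-\alpha-r}\le\pi_k\le(1+r)k^{-\alpha},\qquad\forall k\ge1.
\end{equation}
By~\eqref{eq:vel}, the rescaled velocity $w_k=v_k/\pi_k$ evolves without damping:
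\begin{equation}\label{eq:w}
w_{k+1}=w_k-G_k/\pi_k,\qquad z_k-x_k=\pi_kw_{k+1}.
\end{equation}

\item[(\textbf{II})] \textbf{Construction of the energy.} Assume quadratic growth and set
\[
\E(k)=\pi_k^{-2}F(x_k)+\tfrac12\|w_k\|^2 .
\]
Using~\eqref{eq:vel}, and then~\eqref{eq:key} at $x=x_k$, we obtain
\[
\E(k+1)\le\pi_k^{-2}\Big(c_k^{-2}F(z_k)+\tfrac12\|z_k-x_k\|^2\Big)\le\E(k)-\big(1+\eta-c_k^{-2}\big)\pi_k^{-2}F(z_k).
\]
Let $K=\lceil2(\alpha+r)/\log(1+\eta/2)\rceil$. Then~\eqref{eq:cbound} gives
\begin{equation}\label{eq:decay}
\E(k+1)-\E(k)\le-\frac\eta2\,\pi_k^{-2}F(z_k),\qquad\forall k\ge K.
\end{equation}
\end{itemize}

\subsection{Dimension-free $O(1/k^{2\alpha+1})$ convergence}

\begin{theorem}\label{thm:free}
Under quadratic growth, there is $C=C(\alpha,r,\mu s)$ such that \alg{M-FISTA} satisfies
\[
\Phi(x_k)-\Phi^\star\le\frac{C\,(\Phi(x_0)-\Phi^\star)}{k^{2\alpha+1}},\qquad\forall k\ge1.
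\]
Moreover, $\sum_k\|x_{k+1}-x_k\|<\infty$, and $x_k$ and $y_k$ converge to the same point $\bar x\in\Xs$.
\end{theorem}

\begin{proof}
For $k\le K$, \eqref{eq:crude} and~\eqref{eq:cbound} bound both $\E(k)$ and $\pi_k^{-2}F(z_k)$ by $(eK)^{2\alpha+2r}F(x_0)$. Summing~\eqref{eq:decay} therefore gives
\begin{equation}\label{eq:sum}
\sup_{k\ge1}\|w_k\|^2+\sum_{k\ge1}\pi_k^{-2}F(z_k)\le CF(x_0).
\end{equation}
For $j\le k$, we have $F(z_j)\ge F(x_{k+1})$ and $\pi_j^{-2}\ge(1+r)^{-2}j^{2\alpha}$. The rate follows.

By~\eqref{eq:w}, an accepted step moves $x_k$ by $\pi_k\|w_{k+1}\|$, and a rejected step does not move it. Since $\alpha\ge1$,
\[
\sum_{k\in\A}\pi_k\le\frac{1+r}{r}\sum_{k\in\A}\Big(1-\frac k{k+r}\Big)\prod_{j\in\A,\,j<k}\frac j{j+r}\le\frac{1+r}r,
\]
because the last sum telescopes. Thus the iterates have finite length. Their limit lies in $\Xs$ by lower semicontinuity, and $y_k-x_k=\pi_kw_k\to0$.
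\end{proof}

\begin{remark}\label{rem:nonmono}
The derivation of~\eqref{eq:sum} uses the algorithm only through $z_k=P_s(y_k)$ and~\eqref{eq:vel}. It therefore applies to \alg{FISTA}, where $x_{k+1}=z_k$ and $\pi_k\asymp k^{-\alpha-r}$, and gives $\Phi(x_k)-\Phi^\star=o(1/k^{2\alpha+2r})$. This is the rate of~\cite{lwl}, here for $s\le1/L$. We record it only for comparison.
\end{remark}

\subsection{The $O(1/k^2)$ rate without a growth condition}

For $\alpha\ne1$, the Lyapunov function of~\cite{fs25} needs strong convexity, as explained in Remark~3.2 there. Taking the maximum of two energies avoids this need for the $O(1/k^2)$ rate.

\begin{theorem}\label{thm:convex}
Let $r>2$ and $x^\star\in\Xs$. With no growth assumption, there is $C=C(\alpha,r)$ such that \alg{M-FISTA} satisfies
\[
\Phi(x_k)-\Phi^\star\le\frac{C\|x_0-x^\star\|^2}{sk^2},\qquad\forall k\ge1.
\]
\end{theorem}

\begin{proof}
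Translate so that $x^\star=0$. Put $\epsilon=(r-2)/3$, $t_k=(k+r)/(\alpha+1+2\epsilon)$, $u_k=x_k+t_kv_k$ and $\tilde u_k=x_k+t_k(z_k-x_k)$. When $t_k\ge1$, inequality~\eqref{eq:fund} at $x=(1-1/t_k)x_k$ gives the standard estimate
\[
t_k^2F(z_k)+\tfrac12\|\tilde u_k\|^2\le \mathcal L_k:=t_k(t_k-1)F(x_k)+\tfrac12\|u_k\|^2 .
\]
By~\eqref{eq:vel}, $u_{k+1}=\omega_k\tilde u_k+(1-\omega_k)x_k$, where
\[
\omega_k=\begin{cases}(1+t_{k+1}\beta_{k+1})/t_k=1-\epsilon/k+O(k^{-2}),&k\in\A,\\
t_{k+1}\gamma_{k+1}/t_k=\big(k/(k+1)\big)^{\alpha-1},&k\notin\A.\end{cases}
\]
Also $t_{k+1}(t_{k+1}-1)/t_k^2=1-(\alpha-1+2\epsilon)/k+O(k^{-2})$. Hence there is $K'=K'(\alpha,r)$ such that $t_k\ge1$ and $t_{k+1}(t_{k+1}-1)/t_k^2\le\omega_k\le1$ for $k\ge K'$. For these $k$, convexity of the squared norm gives
\[
\mathcal L_{k+1}\le\omega_k\mathcal L_k+(1-\omega_k)\tfrac12\|x_k\|^2 .
\]
Since $x_{k+1}\in[x_k,\tilde u_k]$, we also have $\frac12\|x_{k+1}\|^2\le\max\{\mathcal L_k,\frac12\|x_k\|^2\}$. Thus $\max\{\mathcal L_k,\frac12\|x_k\|^2\}$ is non-increasing for $k\ge K'$.

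For the initial steps, \eqref{eq:fund} at $x=0$ gives $\|z_k\|\le\|y_k\|$ and $F(x_{k+1})\le\frac12\|y_k\|^2$. Consequently $\max\{\|x_k\|,\|y_k\|\}\le3^k\|x_0\|$. Both the maximum at $K'$ and the values $F(x_k)$, $1\le k\le K'$, are therefore at most $C\|x_0\|^2$. The claim follows.
\end{proof}

\section{Controllable $o(1/k^{2\alpha+2})$ convergence in finite dimensions}\label{sec:fixed}

In this section we assume quadratic growth. In the proofs we also assume $F(x_k)>0$ for all $k$, since otherwise the error is eventually zero. Place the origin at a relative interior point of $\Xs$, which exists because the dimension is finite. Write $x=x^\parallel+x^\perp$, where $x^\parallel$ is the orthogonal projection onto the span of $\Xs$. Note that $\|x^\perp\|\le\delta(x)$.

Estimate~\eqref{eq:sum} bounds a sum of squares. We gain a power of $k$ by bounding a sum of first powers of the tangential forces $G_k^\parallel$, and then showing that these forces control the error.

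\subsection{Estimates for the tangential forces}

The first argument is modelled on the classical finite-length proof for sequences that are Fej\'er monotone with respect to a set with interior~\cite[Chapter~5]{bc}.

\begin{lemma}\label{lem:tang}
We have $\sum_k\|G_k^\parallel\|/\pi_k<\infty$. In particular, $\sum_{j\ge k}\|G_j^\parallel\|=o(\pi_k)$.
\end{lemma}

\begin{proof}
For some $\epsilon>0$, the set $\Xs$ contains the closed ball of radius $2\epsilon$ in its span. Lemma~\ref{lem:basic}(i), applied to all $x$ in this ball, gives
\[
2\epsilon\|G_k^\parallel\|\le\ip{G_k}{y_k}=\ip{G_k}{\bar x}+\ip{G_k^\parallel}{y_k^\parallel-\bar x}+\ip{G_k^\perp}{y_k^\perp}.
\]
For large $k$ we have $\|y_k-\bar x\|\le\epsilon$, and then~\eqref{eq:w} yields
\[
\epsilon\|G_k^\parallel\|/\pi_k\le\ip{w_k-w_{k+1}}{\bar x}+\|G_k^\perp\|\|y_k^\perp\|/\pi_k .
\]
The first term on the right telescopes, and $w_k$ is bounded. For the second, \eqref{eq:vel} gives $\|y_k^\perp\|\le\delta(x_k)+\delta(z_{k-1})+\delta(x_{k-1})$, and $\|G_k^\perp\|\le\|y_k^\perp\|+\delta(z_k)$. By growth,
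\[
\|G_k^\perp\|\|y_k^\perp\|\le C\big(F(z_k)+F(z_{k-1})+F(z_{k-2})\big).
\]
After division by $\pi_k$, this is summable by~\eqref{eq:sum}, since $\pi_k\le1$ and $\pi_{k-2}/\pi_k$ is bounded. The last assertion holds because $\pi_k$ is non-increasing.
\end{proof}

A \emph{run} is an interval of steps $\{a,\dots,b\}$ such that steps $a-1$ and $b$ are accepted and all steps between them are rejected. By Lemma~\ref{lem:basic}(iii), rejections cannot continue forever, so the runs partition the steps $k\ge1$.

\begin{lemma}\label{lem:run}
There is $C=C(q)$ such that every run $\{a,\dots,b\}$, of length $m=b-a+1$, satisfies
\[
\max_{a\le j\le b}\delta(y_j)+(1+\eta)^{m/2}\sqrt{F(x_{b+1})}\le C\Big(\|G_a^\parallel\|+\sqrt{F(x_{a-1})}\Big).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(ii) and (iii), $\frac q2\delta(y_j)^2\le F(y_j)\le F(z_a)\le\frac12\delta(y_a)^2$ for $a<j\le b$, and $(1+\eta)^{m-1}F(x_{b+1})\le F(z_a)$. The left-hand side is thus at most $C\delta(y_a)$.

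Lemma~\ref{lem:basic}(i), at the projection of $y_a$ onto $\Xs$, gives $\frac12\|G_a\|^2\le\|G_a^\parallel\|\delta(y_a)+\|G_a\|\|y_a^\perp\|$. By (ii), this implies $\delta(y_a)\le C(\|G_a^\parallel\|+\|y_a^\perp\|)$. Finally, $y_a=x_a+\beta_a(x_a-x_{a-1})$, so $\|y_a^\perp\|\le3\sqrt{2F(x_{a-1})/q}$.
\end{proof}

The next lemma is the main step. It shows that the error can stay at one level only while tangential forces keep acting.

\begin{lemma}\label{lem:block}
There are an integer $n\ge2$ and a constant $c>0$, depending only on $q$, with the following property. If $I=\{a,\dots,b\}$ is a union of $2n$ consecutive runs, $a$ is sufficiently large, and $F(x_{a-1})\le2F(x_{b+1})$, then
\[
S:=\sum_{j\in I}\|G_j^\parallel\|\ge c\,|I|\sqrt{F(x_{b+1})}.
\]
\end{lemma}

\begin{proof}
Put $\Delta=\sqrt{F(x_{b+1})}$. In this proof, $C$ depends only on $q$, and not on $n$. Since $m\le C(1+\eta)^{m/2}$, summing Lemma~\ref{lem:run} over the runs of $I$ gives $|I|\Delta\le C(S+n\Delta)$. It is therefore enough to find $n$ for which $S>\Delta$.

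Suppose that $S\le\Delta$. Then $|I|\le Cn$, and Lemmas~\ref{lem:run} and~\ref{lem:basic}(ii) give $\delta(y_j)+\|G_j\|\le C\Delta$ on $I$. By~\eqref{eq:cbound}, if $a$ is large in terms of $n,q,\alpha,r$, then $\frac12\le\pi_l/\pi_j\le1$ for all $j\le l$ in $I$.

Let $I'$ be the union of the first $n$ runs, and let $j\in I'$. By~\eqref{eq:w},
\[
x_{b+1}-x_j=\sum_{l\in\A\cap[j,b]}\Big(\frac{\pi_l}{\pi_j}v_j-\sum_{i=j}^l\frac{\pi_l}{\pi_i}G_i\Big).
\]
The outer sum has between $n+1$ and $2n$ terms. Hence $x_{b+1}-y_j=\tau_jv_j-R_j$, where $\tau_j\ge(n-1)/2\ge n/4$ and $\|R_j^\parallel\|\le2nS$. Monotonicity gives $F(x_{b+1})\le F(z_j)$, so $\ip{G_j}{x_{b+1}-y_j}\le0$ by Lemma~\ref{lem:basic}(i). Splitting this inner product into components,
\[
\tau_j\ip{G_j^\parallel}{v_j^\parallel}\le\ip{G_j^\parallel}{R_j^\parallel}+\ip{G_j^\perp}{y_j^\perp-x_{b+1}^\perp}\le2nS\|G_j^\parallel\|+C\Delta^2 .
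\]
Dividing by $\tau_j$ and summing, we get
\begin{equation}\label{eq:work}
\sum_{j\in I'}\ip{G_j^\parallel}{v_j^\parallel}\le8S^2+C\Delta^2|I|/n\le C\Delta^2 .
\end{equation}

Now consider the normal energy $\E^\perp(j)=F(x_j)+\frac12\|v_j^\perp\|^2$. By~\eqref{eq:vel} and~\eqref{eq:key} at $x=x_j$,
\[
\E^\perp(j+1)+\eta F(z_j)\le\E^\perp(j)+\tfrac12\|v_j^\parallel\|^2-\tfrac12\|v_j^\parallel-G_j^\parallel\|^2\le\E^\perp(j)+\ip{G_j^\parallel}{v_j^\parallel}.
\]
We have $F(z_j)\ge\Delta^2$ on $I'$, and $\E^\perp(a)\le C\Delta^2$ because $\|v_a^\perp\|\le\delta(y_a)+\delta(x_a)$. Summing over $I'$ and using~\eqref{eq:work} gives $\eta n\Delta^2\le C\Delta^2$. This is false once $n>C/\eta$.
\end{proof}

\subsection{The convergence rate of M-FISTA-$\alpha$}

\begin{theorem}\label{thm:fixed}
For every problem in $\R^d$ with quadratic growth, \alg{M-FISTA} satisfies
\begin{equation}\label{eq:fixed}
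\Phi(x_k)-\Phi^\star=o\big(1/k^{2\alpha+2}\big).
\end{equation}
Furthermore, with $\Lambda=\sqrt{r\log(1+\mu s/4)/6}$,
\begin{equation}\label{eq:liminf}
\liminf_{k\to\infty}\ k^{2\alpha+2}e^{\Lambda\sqrt{\log k}}\big(\Phi(x_k)-\Phi^\star\big)=0 .
\end{equation}
\end{theorem}

\begin{proof}
Constants may now depend on the problem. We first show that
\begin{equation}\label{eq:master}
F(x_{2k})=o\big(\pi_k^2/k^2\big),
\end{equation}
which implies~\eqref{eq:fixed} by~\eqref{eq:cbound} and monotonicity.

By the lower bound on $\pi_k$ in~\eqref{eq:cbound}, we need only consider those $k$ for which $F(x_{2k})\ge k^{-2\alpha-2r-3}$. For $j<2k$ we have $F(x_{2k})\le F(z_j)\le F(x_0)$. By Lemma~\ref{lem:basic}(iii), every string of rejections before step $2k$ then has length $O(\log k)$. Thus, apart from $O(\log k)$ steps, the interval $[k,2k)$ splits into consecutive blocks of $2n$ runs, each of length $O(\log k)$.

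Call a block $\{a,\dots,b\}$ bad if $F(x_{a-1})>2F(x_{b+1})$. The intervals $[a-1,b+1]$ belonging to alternate blocks have disjoint interiors, so there are at most $2\log_2(F(x_0)/F(x_{2k}))=O(\log k)$ bad blocks. The other blocks cover $k-O(\log^2k)\ge k/2$ steps when $k$ is large. Lemmas~\ref{lem:block} and~\ref{lem:tang} give
\[
\frac{ck}2\sqrt{F(x_{2k})}\le\sum_{j\ge k}\|G_j^\parallel\|=o(\pi_k),
\]
which is~\eqref{eq:master}.

Suppose next that~\eqref{eq:liminf} fails, so that $F(x_k)\ge c'k^{-2\alpha-2}e^{-\Lambda\sqrt{\log k}}$ for all large $k$ and some $c'>0$. Let $N$ be the number of runs contained in $[k,2k)$, and let $\bar m$ be their mean length. Strings of rejections again have length $O(\log k)$, so $N\bar m\ge k/2$ for large $k$. Sum Lemma~\ref{lem:run} over these runs and use Jensen's inequality, Lemma~\ref{lem:tang} and~\eqref{eq:fixed}:
\[
N(1+\eta)^{\bar m/2}\sqrt{F(x_{2k})}\le C\sum_{j\ge k}\|G_j^\parallel\|+Ck\sqrt{F(x_{k-1})}\le Ck^{-\alpha}.
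\]
Hence $(1+\eta)^{\bar m/2}\le C\bar m\,e^{(\Lambda/2)\sqrt{\log k}}$. Since $\bar m\le C(1+\eta)^{\bar m/4}$, it follows that $\bar m\le3\Lambda\sqrt{\log k}/\log(1+\eta)$ for large $k$. Each run contains an accepted step, so
\[
\sum_{j\in\A\cap[k,2k)}\frac1j\ge\frac N{2k}\ge\frac1{4\bar m}\ge\frac{\log(1+\eta)}{12\Lambda\sqrt{\log k}}=\frac{\Lambda}{2r\sqrt{\log k}}.
\]
If $k$ is a large power of two, this estimate applies to at least $\log k$ dyadic intervals below $k$. Therefore $2r\sum_{j\in\A,\,j<k}1/j\ge\Lambda\sqrt{\log k}$. By~\eqref{eq:pi} and~\eqref{eq:master}, $F(x_{2k})=o(k^{-2\alpha-2}e^{-\Lambda\sqrt{\log k}})$ along these $k$, a contradiction.
\end{proof}

\section{Optimality of the exponents at the critical step size}\label{sec:lower}

Let $g=0$ and $s=L=1$. Our examples have the form
\begin{equation}\label{eq:f}
f(x)=\frac\lambda2\dist(x,H)^2+\frac49\dist(x,D)^2,\qquad \frac1{10}\le\lambda\le\frac19,
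\end{equation}
where $H$ is a half-space and $D$ is an intersection of half-spaces. Such an $f$ is convex, and its gradient is Lipschitz with constant $\lambda+\frac89\le1$. The first term sets the method in motion. Afterwards the iterates stay in $H$ and slide along the outside of $D$, spending one run at each face.

We build two examples together: one in $\R^2$, for which we set $\nu=1$, and one in $\ell^2$, for which we set $\nu=\frac12$. The second will be truncated to finite dimension.

\subsection{Construction of a slow trajectory}

\paragraph{(I) The initial phase.}
Consider the scalar recursion
\[
\chi_0=\zeta_0=-1,\qquad\chi_{k+1}=(1-\lambda)\zeta_k,\qquad\zeta_{k+1}=\chi_{k+1}+\beta_{k+1}(\chi_{k+1}-\chi_k).
\]
Each $\zeta_k$ is a polynomial in $\lambda$ that equals $-1$ at $\lambda=0$. We can thus fix $\lambda\in[\frac1{10},\frac19]$ so that no $\zeta_k$ vanishes. As long as $\zeta_0,\dots,\zeta_k<0$, induction gives $\chi_k\le\zeta_k<\chi_{k+1}<0$. If this held forever, then
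\[
(1-\lambda)^k\ge|\chi_k|\ge\chi_{k+1}-\chi_k\ge\beta_k\cdots\beta_2\,(\chi_2-\chi_1)\ge(ek)^{-\alpha-r}(\chi_2-\chi_1)
\]
for all $k\ge2$, which is impossible. Let $k_0\ge2$ be the first index with $\zeta_{k_0}>0$, and note that $\chi_{k_0}<0$. Multiply both sequences by a positive constant so that $\zeta_{k_0}-\chi_{k_0}=\beta_2\cdots\beta_{k_0}$.

\paragraph{(II) The pattern of rejections.}
For a threshold $\bar k>k_0$, define
\[
k_{i+1}=k_i+m_i,\qquad m_i=\begin{cases}1,&k_i<\bar k,\\ \lceil\sqrt{\log k_i}\,\rceil,&k_i\ge\bar k.\end{cases}
\]
We intend the accepted steps to be the steps $k<k_0$ and the steps $k_{i+1}-1$, $i\ge0$. Define $c_k$ and $\pi_k$ from this pattern, and put $p_i=\pi_{k_{i+1}-1}$. We fix $\bar k$ so large that
\begin{equation}\label{eq:spread}
9^{m_{i+1}}(\pi_{k_i}-p_i)\le\tfrac12p_{i+1},\qquad\forall i\ge0.
\end{equation}
This is possible: the left side vanishes if $m_i=1$, and for $k_i\ge\bar k$, \eqref{eq:cbound} shows that its ratio to $p_{i+1}$ is $O(9^{m_{i+1}}m_i/k_i)=k_i^{-1+o(1)}$.

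For $k_i\ge\bar k$ and $k_i\le j<k_{i+1}\le2k_i$, we have $m_i\ge\frac12\sqrt{\log j}$. Hence $1/(k_{i+1}-1)\le\sum_{k_i\le j<k_{i+1}}2/(j\sqrt{\log j})$, and so $\sum_{j\in\A,\,j<k}1/j\le4\sqrt{\log k}+O(1)$. By~\eqref{eq:pi},
\begin{equation}\label{eq:plow}
p_i\ge c\,k_i^{-\alpha}e^{-4r\sqrt{\log k_i}}.
\end{equation}

The distance to $D$ at the end of run $i$ will be
\[
h_i=\epsilon\,(k_i+M)^{-\alpha-\nu}\,e^{-(4r+4)\sqrt{\log(k_i+M)}}.
\]
Since $\sup_im_i/(k_i+M)\to0$ as $M\to\infty$, we can fix $M$ so that $h_i/2\le h_{i+1}<h_i$ for all $i$. The constant $\epsilon>0$ is chosen last and is taken as small as required below. Put
\[
\sigma_i=h_i/p_i,\qquad\theta_i=9^{m_i}\sigma_i,\qquad a_i=\theta_i-\sigma_i .
\]
From~\eqref{eq:plow} and $9^{m_i}\le9e^{3\sqrt{\log k_i}}$, we get $\theta_i\le C\epsilon k_i^{-\nu}e^{-\sqrt{\log k_i}}$. Therefore, with $C$ independent of $\epsilon$,
\begin{equation}\label{eq:theta}
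\sum_i\theta_i^{1/\nu}\le C\epsilon^{1/\nu}.
\end{equation}

\paragraph{(III) The normal vectors.}
We choose unit vectors $W_0,n_0,n_1,\dots$ such that the vectors $W_{i+1}=W_i-a_in_i$ converge to some $W_\infty$ and
\begin{equation}\label{eq:dir}
\ip{n_i}{W_i}=\theta_i,\qquad\|W_i-W_0\|\le\tfrac14,\qquad\ip{n_l}{n_i}\ge\tfrac12\ip{n_l}{n_{i+1}}>0\quad(l>i).
\end{equation}
The first identity is equivalent to $\ip{n_i}{W_{i+1}}=\sigma_i$.

In $\R^2$, take $W_0=(1,0)$ and use~\eqref{eq:theta} to arrange $\sum_i\theta_i\le\frac14$. This gives convergence and the second condition for any unit vectors $n_i$. Given $W_i$, the function $t\mapsto\ip{(t,\sqrt{1-t^2})}{W_i}$ is negative at $t=-\frac12$ and at least $\frac14$ at $t=\frac12$. Let $n_i$ be a vector on this arc at which it equals $\theta_i$. Any two vectors on the arc have inner product in $[\frac12,1]$, which gives the third condition.

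In $\ell^2$, take an orthonormal basis $e_*,e_0,e_1,\dots$, and set $n_0=e_0$ and $n_{i+1}=\frac12n_i+\frac{\sqrt3}2e_{i+1}$. Then $\ip{n_l}{n_i}=2^{-|l-i|}$, which gives the third condition. For small $\epsilon$, \eqref{eq:theta} allows us to choose $t$ so that
\[
W_0=te_*+\theta_0e_0+\frac1{\sqrt3}\sum_{i\ge0}(2\theta_{i+1}-\sigma_i)e_{i+1}
\]
is a unit vector. The first condition follows by induction from $\ip{n_{i+1}}{W_{i+1}}=\frac12\sigma_i+\frac{\sqrt3}2\ip{e_{i+1}}{W_0}$. The Gram matrix of the $n_i$ has row sums at most $3$, so $\|\sum_{j\in J}a_jn_j\|^2\le3\sum_{j\in J}\theta_j^2$ for every finite $J$. This gives convergence and, for small $\epsilon$, the second condition.

In both cases, all $\ip{n_l}{n_i}$ are positive and $\ip{n_l}{n_{l+1}}\ge\frac12$. Also $p_{l+1}a_{l+1}\ge8h_{l+1}\ge4h_l$ and $p_{l+1}\sigma_l\le h_l$. Comparing $W_j$ with $W_{l+1}$ therefore gives
\begin{equation}\label{eq:sign}
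\ip{n_l}{W_j}\ge\sigma_l>0\quad(j\le l+1),\qquad
\ip{n_l}{W_j}\le\sigma_l-\frac{a_{l+1}}2\le-\frac{h_l}{p_{l+1}}\quad(j\ge l+2).
\end{equation}

\paragraph{(IV) The two convex sets.}
Let $X_0=\chi_{k_0}W_0$ and $X_{i+1}=X_i+p_iW_{i+1}$, and define
\[
H=\{x:\ip{W_0}{x}\ge0\},\qquad D=\{x:\ip{n_l}{x-X_l}\le0\text{ for all }l\ge0\}.
\]
For $k_i\le k<k_{i+1}$, put $U_k=X_i+\pi_k(W_{i+1}-\sigma_in_i)$.

\begin{lemma}\label{lem:foot}
The ray $\{X_0-tW_0:t\ge0\}$ lies in $D$. For $k_i\le k<k_{i+1}$ and $t\ge0$, the projection of $U_k+tn_i$ onto $D$ is $U_k$.
\end{lemma}

\begin{proof}
By~\eqref{eq:sign}, $\ip{n_l}{X_0-tW_0-X_l}=-t\ip{n_l}{W_0}-\sum_{j<l}p_j\ip{n_l}{W_{j+1}}\le0$, which proves the first claim. Since $\ip{n_i}{U_k-X_i}=0$, the second claim follows once $U_k$ satisfies the constraints with $l\ne i$.

For $l<i$, use $\pi_k\ge p_i$ and~\eqref{eq:sign}:
\[
\ip{n_l}{U_k-X_l}\le\ip{n_l}{X_{i+1}-X_l}=h_l+\sum_{j=l+1}^ip_j\ip{n_l}{W_{j+1}}\le h_l-h_l=0.
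\]
For $l>i$, put $\tau=\pi_k-p_i\ge0$. By~\eqref{eq:spread}, $\tau\le p_{i+1}$ and $\tau\theta_{i+1}\le\frac12h_{i+1}\le\frac12\pi_k\sigma_i$. Write
\[
U_k-X_{i+1}=\tau(W_{i+2}-\sigma_{i+1}n_{i+1})+(\tau\theta_{i+1}n_{i+1}-\pi_k\sigma_in_i).
\]
The second term has a non-positive inner product with $n_l$, by the third condition in~\eqref{eq:dir}. The inner product of the first term with $n_l$ is zero if $l=i+1$. If $l\ge i+2$, it is at most
\[
p_{i+1}\ip{n_l}{W_{i+2}}\le\sum_{j=i+1}^{l-1}p_j\ip{n_l}{W_{j+1}}=\ip{n_l}{X_l-X_{i+1}}.
\]
In either case, $\ip{n_l}{U_k-X_l}\le0$.
\end{proof}

\subsection{Lower bounds for M-NAG-$\alpha$}

\begin{theorem}\label{thm:lower}
Let $\alpha\ge1$, $r>0$ and $s=L=1$. There is $c=c(\alpha,r)>0$ for which the following hold. In both statements, $\min f=0$ and $f$ has quadratic growth on the whole space with $\mu=1/51$.
\begin{itemize}
\item[(1)] There are $f\in\mathcal F_L^1(\R^2)$ and $x_0\notin\Xs$ such that \alg{M-NAG} satisfies
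\[
f(x_k)\ge c\,f(x_0)\,k^{-2\alpha-2}\,e^{-(8r+8)\sqrt{\log k}},\qquad\forall k\ge1.
\]
\item[(2)] For every $N\ge1$, there are $d\le N+3$, $f\in\mathcal F_L^1(\R^d)$ and $x_0\notin\Xs$ such that
\[
f(x_k)\ge c\,f(x_0)\,k^{-2\alpha-1}\,e^{-(8r+8)\sqrt{\log k}},\qquad 1\le k\le N.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Take $f$ from~\eqref{eq:f} and $x_0=\chi_0W_0$.

\emph{Quadratic growth.} By~\eqref{eq:sign}, $\ip{n_l}{W_\infty}\le0$ for all $l$, so $D+tW_\infty\subset D$ for $t\ge0$. Also $\ip{W_0}{W_\infty}\ge\frac34$ and $\|W_\infty\|\le\frac54$. Given $x$, project it onto $D$ and then move along $W_\infty$ until reaching $H$. This shows that $H\cap D$ is nonempty, hence equal to $\Xs$, and that
\[
\delta(x)\le\dist(x,D)+\tfrac53\big(\dist(x,H)+\dist(x,D)\big)\le2\dist(x,H)+3\dist(x,D).
\]
By the Cauchy--Schwarz inequality, $\delta(x)^2\le(4/\lambda+81/8)\cdot2f(x)\le102f(x)$.

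\emph{The initial phase.} The points $\chi_kW_0$ for $k\le k_0$ and $\zeta_kW_0$ for $k<k_0$ lie on the ray of Lemma~\ref{lem:foot} and outside $H$. There $f(x)=\frac\lambda2\|x\|^2$ and $\nabla f(x)=\lambda x$. The method thus follows the scalar recursion, accepts every step $k<k_0$, and arrives at $x_{k_0}=X_0$ and $y_{k_0}=X_0+\pi_{k_0}W_0$.

\emph{The later runs.} We claim that, for $k=k_i+j$ with $0\le j<m_i$,
\begin{equation}\label{eq:traj}
x_k=X_i,\qquad y_k=U_k+9^{-j}\pi_k\theta_in_i,\qquad z_k=U_k+9^{-j-1}\pi_k\theta_in_i .
\end{equation}
These formulas give $y_k=X_i+\pi_kW_i$ for $j=0$, and $z_k=X_{i+1}$ for $j=m_i-1$.

First, all the points listed as $y_k$ and $z_k$ lie in $H$. Since $m_0=1$, the first two are $\zeta_{k_0}W_0$ and $X_1=\zeta_{k_0}W_0-\pi_{k_0}a_0n_0$. They lie in $H$ for small $\epsilon$, because $\zeta_{k_0}>0$. Each later point has the form $X_i+\pi_kW$ with $i\ge1$ and $W\in[W_i,W_{i+1}]$. It is therefore $X_1$ plus a non-negative combination of vectors $W_l$, and $\ip{W_0}{W_l}\ge\frac34$.

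Now argue by induction on $k$. If $y_k$ is as in~\eqref{eq:traj}, Lemma~\ref{lem:foot} gives $\nabla f(y_k)=\frac89(y_k-U_k)$, and hence the formula for $z_k$. The distance from $z_k$ to $D$ is $9^{m_i-1-j}\pi_k\sigma_i$. For $i\ge1$, it is at least $9h_i>h_{i-1}$ when $j<m_i-1$, and it equals $h_i<h_{i-1}$ when $j=m_i-1$. Since $f(X_i)=\frac49h_{i-1}^2$, exactly the last step of the run is accepted. For $i=0$, the single step is accepted because $\frac49h_0^2<\frac\lambda2\chi_{k_0}^2$ for small $\epsilon$. In every case, $v_{k+1}=c_k(z_k-x_k)$ and $\pi_{k+1}=c_k\pi_k$ give the formula for $y_{k+1}$. This proves~\eqref{eq:traj}.

\emph{The rates.} For $i\ge1$ and $k_i\le k<k_{i+1}$,
\[
f(x_k)=\tfrac49h_{i-1}^2\ge c\,k^{-2\alpha-2\nu}e^{-(8r+8)\sqrt{\log k}}.
\]
The finitely many earlier values are positive, and all choices depend only on $\alpha$, $r$ and $\nu$. Taking $\nu=1$ proves (1).

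For (2), take $\nu=\frac12$, keep only the constraints $l\le N$ in $D$, and restrict to the span of $W_0,n_0,\dots,n_{N+1}$. The verification of~\eqref{eq:traj} is unchanged for $i\le N$, which covers all $k\le N$. The proof of quadratic growth applies with $W_{N+2}$ in place of $W_\infty$.
\end{proof}

\begin{remark}
Every comparison of function values in the construction is strict, so the examples do not depend on how ties are broken. By~\eqref{eq:liminf}, the factor $e^{-(8r+8)\sqrt{\log k}}$ in (1) cannot be replaced by $e^{-o(\sqrt{\log k})}$ for any finite-dimensional problem with quadratic growth.
\end{remark}

Combining Theorems~\ref{thm:fixed} and~\ref{thm:lower} with Remark~\ref{rem:nonmono} gives a direct comparison.

\begin{corollary}\label{cor:sep}
On the planar function of Theorem~\ref{thm:lower}, with the same initial point and step size,
\[
f(x_k)=o\big(k^{-2\alpha-2r}\big)\ \text{ for \alg{NAG}},\qquad f(x_k)=k^{-2\alpha-2-o(1)}\ \text{ for \alg{M-NAG}}.
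\]
For the classical parameters $(\alpha,r)=(1,2)$, these rates are $o(k^{-6})$ and $k^{-4-o(1)}$. For $\alpha=1$ and $s=1/L$, no value of $r$ guarantees an exponent above $4$ for the monotone method under quadratic growth.
\end{corollary}

\section{Conclusion and future work}\label{sec:concl}

Under quadratic growth and at the critical step size, the worst-case exponent of \alg{M-NAG} and \alg{M-FISTA} is $2\alpha+1$ uniformly in the dimension and $2\alpha+2$ on a fixed finite-dimensional problem. Neither depends on $r$, because the damping due to $r$ acts only on accepted steps, and these can have density zero. The power $\alpha$ introduced in~\cite{fs25} thus gives the monotone method guarantees that no choice of $r$ can give. For $r>2$, it changes only the constant in the $O(1/k^2)$ bound for general convex problems.

Our lower bounds use $s=1/L$ and a condition number of $51$, and they are tuned to the parameters and the initial point. They do not describe typical trajectories or smaller step sizes. We have also not treated $\alpha<1$, where the finite-length argument fails and other exponents may appear. Finally, it would be useful to know whether Theorem~\ref{thm:convex} can fail for $r<2$ even when $\alpha+r\ge3$. That would show that the safeguard separates the two parameters on general convex problems as well.

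\end{document}
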